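# The Price of Bilateral Search: Worst-Case Rates for Strongly Convex Semidefinite Programs with Rank-One Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilateral greedy optimization (BILGO) minimizes a smooth convex function over the $d\times d$ positive semidefinite matrices with one leading eigenvector per iteration. Its error after $k$ iterations is known to be $\mathcal O(1/k)$. We determine how far this rate can be improved when the objective is strongly convex and the solution has rank one, without assuming strict complementarity. We consider the basic method, with exact eigenvectors, exact bilateral search and no local search. For every fixed condition number $\kappa>1$ and all $d\ge2$, its worst-case error is of order $\min\{1/k,\ d/k^2\}$. The hard objectives are small, smooth, non-quadratic perturbations of the squared distance to a rank-one matrix. Under the same assumptions, the plain Frank–Wolfe method with exact line search, given the trace of the solution, has error $\mathcal O(1/k^2)$ with no dependence on $d$. Bilateral search can therefore lose a factor of order $\min\{k,d\}$, although the set it searches contains the Frank–Wolfe segment.

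*Keywords:* Semidefinite Programming, Frank–Wolfe Algorithm, Leading Eigenvector, Rank-One Solution, Strict Complementarity, Lower Bound

## 1. Introduction

Lifted formulations of learning and recovery problems often take the form

$$\min_{M\succeq0}F(M), \tag{1}$$

where $M$ is a symmetric $d\times d$ matrix and the solution has rank one. Throughout, $F$ is $L$-smooth and $\mu$-strongly convex on the space of symmetric matrices, in the Frobenius norm, and $\kappa=L/\mu$. The solution is $M^*=\tau uu^T$ with $\tau>0$ and $\|u\|=1$.

The BILGO method of Hao, Yuan and Ghanem [1] solves Eq (1) by the update $M\leftarrow\alpha M+\beta vv^T$. Here $v$ is a leading eigenvector of $-\nabla F(M)$, and both coefficients are optimized. Unlike Hazan's rule [2], which is the Frank–Wolfe method on matrices of a fixed trace, it needs no knowledge of $\tau$.

Earlier results on methods of this type fall into four groups. **(i)** Both rules converge at the rate $\mathcal O(1/k)$ for smooth convex objectives [1, 2, 3]. **(ii)** Lower bounds of roughly this order are classical for the Frank–Wolfe method [4, 5], but their solutions are not extreme points. **(iii)** At a rank-one solution, Hazan's rule converges linearly under strict complementarity [6]. This assumption fails in noiseless problems, where $\nabla F(M^*)=0$. **(iv)** Without it, faster rates have been proved for methods that change the eigenvalue problem or add other steps [7, 8, 9].

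These results leave open how fast the unmodified methods are at a rank-one solution. We make three contributions. **(i)** We prove that the error of BILGO is $\mathcal O(L\tau^2\kappa^2d/k^2)$. **(ii)** We prove that the error of Hazan's rule, with exact line search and the correct trace, is $\mathcal O(L\tau^2\kappa^2/k^2)$ in every dimension. **(iii)** For each fixed $\kappa>1$ and all $k\ge1$ and $d\ge2$, we construct an objective on which the error of BILGO is $\Omega(L\tau^2\min\{1/k,d/k^2\})$. So the rate in [1] cannot be improved before about $d$ iterations, even for a rank-one solution and an almost isotropic objective. After that it improves by exactly the factor $k/d$, up to constants depending on $\kappa$. All statements about BILGO concern exact steps without local search.

Section 2 proves the upper bounds and Section 3 the lower bound. Section 4 compares them with earlier work. Section 5 concludes.

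## 2. Upper Bounds

**Mathematical Notation:** We write $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $\|X\|^2=\langle X,X\rangle$. We set $U=uu^T$ and $N=I-U$. The error of the $k$-th iterate is $h_k=F(M^k)-F(M^*)$. A prime marks a quantity at the next iterate. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

> **Algorithm 1** BILGO [1], without stopping tests
>
> Set $M^0=0$. For $k=0,1,2,\dots$:
> 1. Take a unit eigenvector $v$ for the largest eigenvalue of $-\nabla F(M^k)$, and set $V=vv^T$.
> 2. Choose $0\le\alpha\le1$ and $\beta\ge0$ to minimize $F(\alpha M^k+\beta V)$.
> 3. Set $M^{k+1}=\alpha M^k+\beta V$.

Our results on BILGO also hold for the *free version*, which drops the constraint $\alpha\le1$ as in [3].

*Hazan's rule* starts from any $M^0\succeq0$ of trace $\tau$ and minimizes $F$ on the segment $[M^k,\tau V]$. For this rule, $M^*$ denotes the minimizer over $\{M\succeq0:\operatorname{tr}M=\tau\}$, again assumed to have rank one.

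Replacing $F(M)$ by $F(\tau M)/(L\tau^2)$, we take $L=\tau=1$ in the proofs of this section. For a step $M'=\alpha M+\beta V$, define

$$\Delta=M'-M,\qquad P=h-h',\qquad \rho=\|V-M\|.$$

We also define $m=-\langle\nabla F(M),M\rangle$ for BILGO, and $m=0$ for Hazan's rule. The first lemma collects the one-step estimates. The last of them bounds the step size from below.

**Lemma 1.** *For both methods, every iterate satisfies $m\ge0$ and $\|M-U\|^2\le2\kappa h$. Every step with $h>0$ satisfies*

$$\|\Delta\|^2\le2\kappa P,\qquad P\ge\min\Big\{\frac h2,\frac{h^2}{2\rho^2}\Big\}, \tag{2}$$

$$m\le\sqrt{2P},\qquad m'\le m+\|M\|\sqrt{2P}, \tag{3}$$

$$\beta\rho^2\ge h+2(m'-m)\quad\text{if }\alpha>0. \tag{4}$$

*For BILGO, also $P\ge h^2/2$.*

**Proof:** The bound on $\|M-U\|$ follows from strong convexity and the optimality of $U$. Let $G=\nabla F(M)$. The search set is convex, so

$$\langle G',X-M'\rangle\ge0\quad\text{for every }X\text{ in the search set}. \tag{5}$$

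Taking $X=M$ gives $\langle G',\Delta\rangle\le0$. The standard inequalities for strongly convex and for smooth convex functions [10, Section 2.1] then give $\|\Delta\|^2\le2\kappa P$ and $\|G'-G\|^2\le2P$.

By convexity and the choice of $V$,

$$h\le\langle G,M-U\rangle\le\langle G,M-V\rangle.$$

Testing the point $M+\gamma(V-M)$ with $\gamma=\min\{1,h/\rho^2\}$ completes the proof of Eq (2).

For Hazan's rule, Eq (3) is trivial. If $\alpha>0$, then Eq (5) with $X=V$ gives $\langle G',V-M\rangle\ge0$. Hence $h\le\langle G'-G,V-M\rangle\le\beta\rho^2$, which is Eq (4).

For BILGO, taking $X=0$ and $X=M'+V$ gives $m'\ge0$ and $\langle G',V\rangle\ge0$. In the free version, $X=2M'$ shows that $m$ is always zero. Let $\lambda=-\langle G,V\rangle$, so that $h\le\lambda-m$. Testing $M+\lambda V$ gives $P\ge\lambda^2/2$. Therefore $P\ge h^2/2$ and $m\le\sqrt{2P}$.

If $\alpha=0$, then $m'=-\beta\langle G',V\rangle\le0$, and Eq (3) holds. Suppose $\alpha>0$. Taking $X=\beta V$ gives $\langle G',M\rangle\le0$, with equality in the free version. Thus

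$$m'\le-\alpha\langle G',M\rangle\le-\langle G',M\rangle\le m+\|M\|\,\|G'-G\|,$$

which proves Eq (3). Co-coercivity of the gradient [10, Theorem 2.1.5] gives

$$\|G'-G\|^2\le\langle G'-G,\Delta\rangle\le-\langle G,\Delta\rangle=\beta\lambda-(1-\alpha)m\le\beta\lambda.$$

Consequently

$$m'+\lambda-m\le\langle G'-G,V-M\rangle\le\rho\sqrt{\beta\lambda}\le\tfrac12(\lambda+\beta\rho^2).$$

Since $\lambda\ge h$, Eq (4) follows. □

A step can make little progress only if $V$ is far from $M$, and hence from $U$. By Eq (4), such steps add trace on $u^\perp$. An iterate close to $U$ has room for little such trace, so these steps cannot be numerous. Lemma 2 makes this precise.

Set $\nu=d$ for BILGO and $\nu=1$ for Hazan's rule. If each of $X,Y$ is an iterate or $U$, then

$$|\langle N,X-Y\rangle|\le\sqrt\nu\,\|X-Y\|. \tag{6}$$

For BILGO this is the Cauchy–Schwarz inequality. For Hazan's rule, $\operatorname{tr}X=\operatorname{tr}Y$ gives $\langle N,X-Y\rangle=-\langle U,X-Y\rangle$.

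**Lemma 2.** *Let $0<\varepsilon\le1/(8\kappa)$. At most $3000\,\kappa\sqrt{\nu/\varepsilon}$ indices $k$ satisfy $\varepsilon/2<h_k\le\varepsilon$.*

**Proof:** These indices are consecutive. Consider the steps taken from any finite run of them. They satisfy $\sum P\le\varepsilon$. Put $s=\sqrt{2\kappa\varepsilon}\le1/2$ and $W=2s\sqrt\nu$. Every iterate involved has $\|M-U\|\le s$, so

$$a:=\langle U,M\rangle\in[\tfrac12,\tfrac32],\qquad w:=\langle N,M\rangle/a\in[0,W].$$

Let $q=\langle N,V\rangle=\|V-U\|^2/2\in[0,1]$. Since $\langle N-wU,M\rangle=0$,

$$w'-w=\frac{\langle N-wU,\Delta\rangle}{a'}=\frac{\beta\,\big(q-w(1-q)\big)}{a'}. \tag{7}$$

We track the potential $\Psi=w-m/2$. Call a step *fast* if $P\ge\varepsilon/(1600\kappa)$, and *slow* otherwise.

(i) There are at most $1600\kappa$ fast steps. Eqs (6) and (7) give $|w'-w|\le4\sqrt\nu\,\|\Delta\|$. By Eqs (2) and (3), a fast step therefore satisfies

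$$\Psi'-\Psi\ge-5\sqrt{2\kappa\nu P}=-\tfrac52W\sqrt{P/\varepsilon}\ge-100\sqrt\kappa\,WP/\varepsilon.$$

(ii) A slow step has $P<h/2$, so Eq (2) gives $P\ge\varepsilon^2/(8\rho^2)$. Hence $\rho\ge10s$ and $\sqrt q\ge(\rho-s)/\sqrt2\ge5\rho/8$. Consider the linear map

$$\Pi X=X-\langle U,X\rangle M/a=\big(X-\langle U,X\rangle U\big)-\langle U,X\rangle\big(M/a-U\big).$$

It annihilates $M$, so $\Pi\Delta=\beta\,\Pi V$. We have $\|M/a-U\|\le2s$ and $\|V-\langle U,V\rangle U\|^2=q(2-q)\ge q$. Thus $\|\Pi\Delta\|\le2\|\Delta\|$ and $\|\Pi V\|\ge\sqrt q-2s\ge2\rho/5$. It follows that

$$\beta\le\frac{5\|\Delta\|}{\rho}\le5\sqrt{2\kappa P}\cdot\frac{\sqrt{8P}}{\varepsilon}=\frac{20\sqrt\kappa\,P}{\varepsilon}\le\frac1{80}.$$

In particular $\alpha>0$, since otherwise $a'\le\beta<1/2$. Eq (7) gives

$$w'-w\ge\tfrac23\beta q-2\beta W\ge\tfrac14\beta\rho^2-2\beta W.$$

By Eq (4), a slow step therefore satisfies

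$$\Psi'-\Psi\ge\varepsilon/8-40\sqrt\kappa\,WP/\varepsilon.$$

At the start of the run $\Psi\ge-W/4$ by Eq (3), and at its end $\Psi\le W$. Summing over the run, the number of slow steps is at most

$$\frac8\varepsilon\Big(\frac54W+100\sqrt\kappa\,W\Big)\le2400\,\kappa\sqrt{\nu/\varepsilon}.$$

Finally $1600\kappa\le600\,\kappa\sqrt{\nu/\varepsilon}$, because $\varepsilon\le1/8$. □

Summing over dyadic error levels yields both upper bounds.

**Theorem 1.** *Let $F$ be $L$-smooth and $L/\kappa$-strongly convex, and let the solution of Eq (1) have rank one and trace $\tau$. For every $k\ge1$, BILGO satisfies*

$$F(M^k)-F(M^*)\le L\tau^2\min\Big\{\frac2{k+4},\ \frac{C\kappa^2d}{k^2}\Big\}.$$

**Proof:** Optimality gives $\langle\nabla F(U),U\rangle=0$, so $h_0\le1/2$ by smoothness. The inequality $P\ge h^2/2$ gives $1/h_{k+1}\ge1/h_k+1/2$ while the errors are positive. Hence $h_k\le2/(k+4)$, and at most $16\kappa$ indices have error above $1/(8\kappa)$.

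Suppose $h_k>0$. Apply Lemma 2 to each level $\varepsilon_j=2^{-j}/(8\kappa)$, $j\ge0$, with $\varepsilon_j\ge h_k$. This accounts for all remaining indices up to $k$. Summing the geometric series,

$$k+1\le16\kappa+C\kappa\sqrt{d/h_k}.$$

The first term can be absorbed in the second because $h_k\le1/2$. □

**Theorem 2.** *Let $F$ be $L$-smooth and $L/\kappa$-strongly convex, and let its minimizer over $\{M\succeq0:\operatorname{tr}M=\tau\}$ have rank one. From any feasible start and for every $k\ge1$, Hazan's rule with exact line search satisfies*

$$F(M^k)-F(M^*)\le\frac{CL\tau^2\kappa^2}{k^2}.$$

**Proof:** The feasible set has diameter at most $\sqrt2$, so the standard Frank–Wolfe bound [5, Theorem 1] gives $h_k\le4/(k+2)$ for $k\ge1$. At most $32\kappa$ indices therefore have error above $1/(8\kappa)$. Sum Lemma 2 as above, now with $\nu=1$. □

## 3. Lower Bound

We now show that the factor $d$ in Theorem 1 is necessary. Index the coordinates by $0,\dots,d-1$, and let

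$$U=e_0e_0^T,\qquad Q(M)=\tfrac12\|M-U\|^2.$$

From each diagonal matrix used below, BILGO applied to $Q$ would choose $v=e_0$ and finish in one step. We show that a small, well-chosen deflection of $v$ towards an unused coordinate starts a long excursion instead. The excursion ends exactly at another diagonal matrix, so it can be repeated in every coordinate. A small perturbation of $Q$ then supplies the deflections.

### 3.1. One Step for the Squared Distance

Fix $i\ge1$. Call $M\succeq0$ an *$i$-state* if $M\ne U$, $\langle M-U,M\rangle=0$, and all its off-diagonal entries vanish except possibly $b=M_{0i}=M_{i0}$. Write $\eta=1-M_{00}$ and $z=M_{ii}$. Let $R$ be the Euclidean norm of the other $d-2$ diagonal entries. Then $\|M\|^2=1-\eta$ and

$$0<\eta=\|M-U\|^2=\eta^2+2b^2+z^2+R^2. \tag{8}$$

For a *slope* $t\in\mathbb R$, define

$$V_t=(e_0+te_i)(e_0+te_i)^T,\qquad \ell=\langle U-M,V_t\rangle=\eta-2bt-zt^2.$$

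When $z>0$, put $\sigma=\eta/z$.

**Lemma 3.** *Let $M$ be an $i$-state.*

*(a) The largest eigenvalue of $U-M$ is simple. It has an eigenvector $e_0+te_i$ with $t=\tan\psi$ and $|\psi|<\pi/4$. This slope, called the natural slope, satisfies*

$$\tan2\psi=\frac{-2b}{z+\eta},\qquad |b|\ge z|t|,\qquad \ell=(\eta+zt^2)\,\frac{1+t^2}{1-t^2}. \tag{9}$$

*(b) Let $t\ne0$ be any slope with $\eta\le\ell\le1$. Put $p=(1-\ell)/(1-\eta)$, or $p=1$ if $M=0$, and*

$$\beta=\frac{\ell}{(1+t^2)^2-p(1-\ell)},\qquad \alpha=1-p\beta,\qquad M'=\alpha M+\beta V_t.$$

*Then $0<\beta\le\ell/(2t^2)$ and $1-\beta\le\alpha\le1$. If $\beta<1$, then $M'$ is an $i$-state, $M'-U$ is orthogonal to $M$ and $V_t$, and*

$$\eta'=\eta-\beta\ell,\qquad z'=\alpha z+\beta t^2,\qquad R'=\alpha R. \tag{10}$$

*In that case the natural slope $\tan\psi'$ of $M'$ satisfies*

$$\tan2\psi'=\frac{t-\sigma'/t}{1+\sigma'}. \tag{11}$$

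**Proof:** (a) On the coordinates $0$ and $i$, the matrix $U-M$ equals $\begin{pmatrix}\eta&-b\\-b&-z\end{pmatrix}$. This block has one eigenvalue $\lambda\ge\eta>0$ and another that is at most $-z$. The rest of $U-M$ is diagonal and nonpositive. The eigenvector equations read $\lambda=\eta-bt$ and $b=-(z+\lambda)t$. They imply

$$\lambda(1-t^2)=\eta+zt^2,\qquad b(1-t^2)=-(z+\eta)t.$$

So $|t|<1$, and Eq (9) follows from $\ell=\lambda(1+t^2)$.

(b) The bounds on $\beta$ and $\alpha$ follow from $0\le p\le1$. We have $\langle M,V_t\rangle=1-\ell$ and $\|V_t\|^2=(1+t^2)^2$. Hence

$$\langle M'-U,M\rangle=-p\beta(1-\eta)+\beta(1-\ell)=0,$$

$$\langle M'-U,V_t\rangle=-\ell+\beta\big((1+t^2)^2-p(1-\ell)\big)=0.$$

Thus $\langle M'-U,M'\rangle=0$. Eq (10) is read off the diagonal, and $z'>0$ shows that $M'\neq U$. The second orthogonality relation says $2b't=\eta'-z't^2$. Substituting it in Eq (9) gives Eq (11). □

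We call $M\mapsto M'$ the *step with slope $t$*. With the natural slope it is a *natural step*, which is a step of BILGO on $Q$.

For an $i$-state with $z>0$ and natural slope $t$, define the normalized slope $x=t/\sqrt\sigma$. Call the state *regular* if

$$|x|\ge1/5,\qquad |t|\le1/2,\qquad z\le1/100.$$

A regular state has $\eta\le25zt^2$. By Eq (9), $\eta\le\ell\le\frac53(\eta+zt^2)\le44zt^2\le1$. Its natural step is therefore defined and satisfies

$$\beta\le22z,\qquad (1-\beta)z\le z'\le z+\eta+zt^2. \tag{12}$$

### 3.2. A Long Excursion

**Lemma 4.** *There are absolute constants $A>1$ and $\omega>0$ with the following property. Let $M_0$ be a diagonal $i$-state with $z_0=0$. Let $0<\theta\le\omega$, let $T\ge1$ be an integer, and put $J=\lceil\log_2(1/\theta)\rceil$. Suppose*

$$\Lambda:=(J+T)(1+\theta T)\min\{\theta,\ \eta_0/\theta\}\le\omega.$$

*Then there are $t_0\in[-\theta,-\theta/A]$ and $n\ge T$ such that the step with slope $t_0$, followed by $n-1$ natural steps, produces $i$-states $M_1,\dots,M_n$ with all $\beta_j<1$ and:*

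1. *$|b_j|\ge\eta_j$ for $0<j<n$;*
2. *$M_n$ is diagonal and $z_n\ge\eta_n\ge\eta_1/64$;*
3. *$\beta_1+\dots+\beta_{n-1}\le C\Lambda$.*

*Here $\beta_j$ belongs to the step from $M_j$ to $M_{j+1}$.*

**Proof:** Fix $B=\exp(9)$, $c_1=1/(800B)$ and $A=648/c_1$. We take $\omega$ small enough in terms of these constants for the finitely many smallness requirements below. Let $t_0$ range over $\mathcal I=[-\theta,-\theta/A]$. All states and natural slopes depend continuously on $t_0$ where they are defined.

*Step 1: the first two iterates.* In the first step $\ell=\eta_0$ and $p=1$. Writing $y=-b_1$, we get

$$\beta_0=\frac{\eta_0}{2t_0^2+t_0^4+\eta_0}<1,\qquad y=\beta_0|t_0|,\qquad z_1=\beta_0t_0^2,\qquad \eta_1=\beta_0(2t_0^2+t_0^4). \tag{13}$$

Thus $\xi:=\eta_1/y$ lies in $[2|t_0|,3|t_0|]$, and $z_1\le\eta_1\le y\le\theta$. Also $y\le A\min\{\theta,\eta_0/\theta\}$, so

$$(J+T)(y+T\eta_1)\le3A\Lambda. \tag{14}$$

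The largest eigenvalue of $U-M_1$ is $y(1+\mathcal O(\theta))$. Hence $t_1=1+\mathcal O(\theta)$ and $\ell_1=2y(1+\mathcal O(\theta))$. By Lemma 3, both $\beta_1$ and $z_2$ equal $\frac23y(1+\mathcal O(\theta))$, and $\psi_2=\pi/8+\mathcal O(\theta)$. Therefore

$$\beta_1\le y,\qquad y/2\le z_2\le y,\qquad \psi_2\ge1/3,\qquad t_2\le1/2.$$

We shall use the following implication, valid for $j\ge2$:

$$\beta_1+\dots+\beta_{j-1}\le\tfrac12\quad\Longrightarrow\quad z_j\ge y/4,\quad \sigma_j\le4\xi,\quad \eta_j\ge\eta_1/64. \tag{15}$$

Indeed, Eq (10) gives $z_j\ge z_2/2$, $R_j\ge R_1/2$ and $\eta_j\le\eta_1$. Eq (8) then gives $\eta_j\ge y^2/16+R_1^2/4$ and $\eta_1\le4y^2+R_1^2$.

*Step 2: the slope halves.* Suppose that $2\le j\le J$ and that $x_l>1/5$ for $2\le l<j$. We claim that, for $2\le l\le j$,

$$t_l\le2^{1-l},\qquad z_l\le By,\qquad \beta_1+\dots+\beta_{l-1}\le22BJy\le\tfrac12. \tag{16}$$

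This follows by induction on $l$. For $l<j$ these bounds make $M_l$ regular. Eq (11) gives $\tan2\psi_{l+1}\le t_l$, so $t_{l+1}\le t_l/2$. Eq (12) gives $\beta_l\le22By$ and $z_{l+1}\le z_l(1+26t_l^2)$. The product of the factors $1+26t_l^2$ is at most $\exp(26/3)\le B$. The last inequality in Eq (16) follows from Eq (14).

Consider first the endpoint $t_0=-\theta$. There Eqs (15) and (16) give $\sigma_j\ge\theta/(32B)$. If also $x_j>1/5$, then

$$4^{1-j}\ge t_j^2\ge c_1\theta.$$

This is impossible for $j=J$, since $4^{1-J}\le4\theta^2$. So there is a least index $r\in\{2,\dots,J\}$ such that $x_r\le1/5$ for some $t_0\in\mathcal I$. We have $r\ge3$, because $t_2\ge1/3$ and $\sigma_2\le12\theta$. The last display with $j=r-1$ gives $4^{2-r}\ge c_1\theta$.

Now consider the endpoint $t_0=-\theta/A$. There $\sigma_l\le\bar\sigma:=12\theta/A$ for $2\le l\le r$, and the choice of $A$ gives $4^{2-r}/9\ge6\bar\sigma$. For $2\le l<r$, Eq (11) implies $\tan2\psi_{l+1}\ge t_l-2\bar\sigma/t_l$. Since $\arctan$ is increasing and 1-Lipschitz,

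$$\psi_{l+1}\ge\psi_l/2-\bar\sigma/\psi_l.$$

If $\psi_l>0$ and $\psi_l^2\ge4\bar\sigma$, the right side is positive, and so $\psi_{l+1}^2\ge\psi_l^2/4-\bar\sigma$. By induction, for $2\le l\le r$,

$$\psi_l>0,\qquad \psi_l^2\ge4^{2-l}/9-\tfrac43\bar\sigma\ge4\bar\sigma.$$

Hence $x_r\ge2$ at this endpoint. By the minimality of $r$, the function $x_r$ is defined on all of $\mathcal I$. Its image therefore contains $[1/5,2]$.

*Step 3: the excursion is prolonged and then closed.* If the image of an interval under a continuous function contains a compact interval, then some closed subinterval is mapped exactly onto it. We use this fact to build nested closed intervals $\mathcal I_j$ for $r\le j<r+T$, with two properties:

- On $\mathcal I_j$ we have $1/5\le|x_l|\le2$ for $r\le l\le j$.
- The function $x_j$ maps $\mathcal I_j$ onto $[1/5,2]$ or onto $[-2,-1/5]$.

Step 2 provides $\mathcal I_r$. Suppose $\mathcal I_j$ is given, and let $t_0\in\mathcal I_j$. We claim that, for $r\le l\le j+1$,

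$$z_l\le By+5(l-r)\eta_1\le B(y+T\eta_1),\qquad \sum_{l'=1}^{l-1}\beta_{l'}\le22Bl(y+T\eta_1)\le66AB\Lambda\le\tfrac12. \tag{17}$$

For $l=r$ this follows from Step 2 and Eq (14). If it holds for some $l\le j$, then Eq (15) gives $t_l^2\le4\sigma_l\le48\theta$, and Eq (14) gives $z_l\le3AB\Lambda$. So $M_l$ is regular. Eq (12) yields $\beta_l\le22z_l$ and $z_{l+1}\le z_l+5\eta_l$, which proves the claim for $l+1$.

At $M_j$ we have $\ell_j\le9\eta_j$. Eqs (10) and (12) therefore give $\sigma_{j+1}/\sigma_j=1+\mathcal O(z_j+\sigma_j)$. By Eq (11), $t_{j+1}=\mathcal O(\sqrt{\sigma_j})$. Dividing Eq (11) by $2\sqrt{\sigma_{j+1}}$, we obtain

$$x_{j+1}=\frac12\Big(x_j-\frac1{x_j}\Big)+\mathcal O(z_j+\sigma_j). \tag{18}$$

For small $\omega$ the error term is below $1/10$. The main term is odd in $x_j$. It equals $-12/5$ at $x_j=1/5$ and $3/4$ at $x_j=2$. Hence $x_{j+1}(\mathcal I_j)$ contains $[-2,0]$ or $[0,2]$.

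If $j+1<r+T$, this provides $\mathcal I_{j+1}$. At $j+1=n:=r+T$, we instead choose $t_0\in\mathcal I_j$ with $x_n=0$. Then $b_n=0$ by Eq (9).

Conclusions 2 and 3 now follow from Eqs (15) and (17). For conclusion 1, we have $|b_1|=y\ge\eta_1$. For $2\le j<n$, Eq (9) gives $|b_j|\ge\eta_j|x_j|/\sqrt{\sigma_j}\ge\eta_j$, because $|x_j|\ge1/5$ and $\sigma_j\le1/25$. □

### 3.3. The Hard Objective

Joining $d-1$ excursions gives the main construction.

**Theorem 3.** *There are absolute constants $c,C_1>0$ and $T_0\ge3C_1$ with the following property. For all integers $d\ge2$ and $T\ge T_0$, there is a $C^\infty$ function $F$ on the symmetric $d\times d$ matrices such that:*

1. *at every point, the eigenvalues of $\nabla^2F$ lie in $[1-C_1/T,\ 1+C_1/T]$;*
2. *$F(U)=0$ and $\nabla F(U)=0$, so the rank-one matrix $U$ solves Eq (1);*
3. *every run of BILGO, or of its free version, satisfies*

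$$F(M^k)\ge\frac{c}{T(k+T)}\qquad\text{for }0\le k\le(d-1)T.$$

**Proof:** *The trajectory.* Take $T_0\ge\max\{2,1/\omega\}$, and let $\gamma\in(0,1)$ be a small absolute constant. Set $D_0=0$. For $i=1,\dots,d-1$, we apply Lemma 4 in coordinate $i$ with $M_0=D_{i-1}$, and call the final matrix $D_i$. Each $D_i$ is diagonal and supported on the coordinates $0,\dots,i$. Write $\zeta_i=\|D_i-U\|^2$.

For $i=1$ use $\theta=\gamma/T$. Then $\Lambda\le2\gamma\,(2+\log_2(1/\gamma))\le\omega$. Since $\eta_0=1$, Eq (13) gives $t_0^2\le\eta_1\le3t_0^2$. Hence

$$\frac{\gamma^2}{64A^2T^2}\le\zeta_1\le\frac{3\gamma^2}{T^2}.$$

For $i\ge2$ use $\theta=1/T$. Then $J\le T$ and $\Lambda\le4T^2\zeta_{i-1}\le12\gamma^2\le\omega$. Eq (13) gives $\beta_0\le A^2T^2\zeta_{i-1}$. So all the $\beta_j$ of this excursion sum to at most $CT^2\zeta_{i-1}$. By Eq (8), $R_0^2=\zeta_{i-1}(1-\zeta_{i-1})$ and $\zeta_i\ge R_n^2$. Eq (10) now gives

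$$\zeta_i\ge\zeta_{i-1}\big(1-CT^2\zeta_{i-1}\big).$$

The constant $C$ does not depend on $\gamma$, so we may choose $\gamma$ with $3C\gamma^2\le1/2$. Then $1/\zeta_i\le1/\zeta_{i-1}+2CT^2$. We conclude that

$$\zeta_i\ge\frac{c}{iT^2}\qquad(1\le i\le d-1). \tag{19}$$

Concatenate the excursions into one trajectory. Along it $Q$ decreases, and each excursion has at least $T$ steps.

*Separation.* Let $M$ be $U$ or a point of the trajectory other than $D_i$. We claim that

$$\|M-D_i\|\ge\zeta_i/4. \tag{20}$$

If $\|M-U\|^2\le\zeta_i/2$, this follows from the triangle inequality and $\zeta_i\le1$. Suppose instead that $\|M-U\|^2>\zeta_i/2$. If $M$ is not diagonal, Lemma 4(1) gives it an off-diagonal entry of size at least $\zeta_i/2$. If $M=D_j$, let $l=\max\{i,j\}$. By Lemma 4(2), the $(l,l)$ entries of $D_i$ and $D_j$ differ by at least $\zeta_l>\zeta_i/2$. This proves Eq (20).

The closed balls of radius $\zeta_i/10$ around the $D_i$ are therefore disjoint. None contains $U$ or a second point of the trajectory.

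*The objective.* For $0\le i\le d-2$, let $t^{(i)}$ be the initial slope of the excursion that leaves $D_i$. Put

$$E_i=-\frac{\zeta_i\,t^{(i)}}{1-(t^{(i)})^2}\,\big(e_0e_{i+1}^T+e_{i+1}e_0^T\big).$$

Since $|t^{(i)}|\le1/T$, we have $\|E_i\|\le2\zeta_i/T$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Define

$$F(M)=Q(M)+\sum_{i=0}^{d-2}\langle E_i,M-D_i\rangle\ \chi\Big(\frac{100\,\|M-D_i\|^2}{\zeta_i^2}\Big).$$

The Hessian of the $i$-th summand has operator norm at most

$$\big(6\|\chi'\|_\infty+4\|\chi''\|_\infty\big)\,\frac{10\,\|E_i\|}{\zeta_i}\le\frac{C_1}{T}.$$

The supports are disjoint, so assertion 1 holds. Enlarge $T_0$ so that $T_0\ge3C_1$, which makes $F$ strongly convex. Near $U$ we have $F=Q$, which gives assertion 2.

*BILGO follows the trajectory.* At every point $M$ of the trajectory, $F(M)=Q(M)$. Also $\nabla F(M)=M-U$, except that $\nabla F(D_i)=D_i+E_i-U$ for $i\le d-2$.

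The proof of Lemma 3(a) uses only the sparsity pattern and the signs of the diagonal entries of $U-M$. It therefore applies to $U-D_i-E_i$, and Eq (9) shows that the leading eigenvector is $e_0+t^{(i)}e_{i+1}$. So at each step of the trajectory the leading eigenvalue is simple, and BILGO selects a positive multiple of the prescribed $V_t$.

Let $M'$ be the next point of the trajectory. By Lemma 3(b), $M'-U$ is orthogonal to $M$ and $V_t$. If $M'=D_i$ with $i\le d-2$, then so is $E_i$, since $M$ and $V_t$ vanish in row and column $i+1$. Thus $M'$ is the unique minimizer of $F$ on the span of $M$ and $V_t$. Its coefficients satisfy $0<\alpha\le1$ and $\beta>0$, so both versions of BILGO move to $M'$.

Finally, let $k\le(d-1)T$ and $i=\max\{1,\lceil k/T\rceil\}$. The iterate $M^k$ occurs no later than $D_i$, so $F(M^k)\ge\zeta_i/2$. Since $iT\le k+T$, Eq (19) gives assertion 3. □

We can now state the worst-case rate. Let $\mathcal E(k,d,\kappa)$ be the supremum of $(F(M^k)-F(M^*))/(L\tau^2)$ over all objectives allowed in Theorem 1 and all runs of BILGO.

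**Theorem 4.** *Let $k\ge1$, $d\ge2$ and $\kappa>1$, and put $\delta=\min\{\kappa-1,1\}$. Then*

$$c\min\Big\{\delta^2,\ \frac\delta k,\ \frac d{k^2}\Big\}\ \le\ \mathcal E(k,d,\kappa)\ \le\ \min\Big\{\frac2{k+4},\ \frac{C\kappa^2d}{k^2}\Big\}.$$

*In particular, $\mathcal E(k,d,\kappa)=\Theta(\min\{1/k,d/k^2\})$ for fixed $\kappa>1$. On the objective that gives the lower bound, Hazan's rule with trace one and exact line search has error at most $C/k^2$.*

**Proof:** The upper bound is Theorem 1. For the lower bound, apply Theorem 3 with

$$T=\big\lceil\max\{k/(d-1),\ T_0/\delta\}\big\rceil.$$

Then $C_1/T\le\delta/3$. So $L\le4/3$, and the condition number is at most $(3+\delta)/(3-\delta)\le1+\delta\le\min\{\kappa,2\}$. Moreover,

$$T(k+T)\le C\big(k^2/d+k/\delta+1/\delta^2\big).$$

This gives the lower bound. The matrix $U$ also minimizes $F$ among matrices of trace one, so the last assertion follows from Theorem 2. □

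The restriction $\kappa>1$ is necessary. If $\kappa=1$, Eq (1) is a projection problem, and BILGO finds a rank-one solution in its first step. For every $\kappa>1$, by contrast, $\liminf_{k\to\infty}k^2\,\mathcal E(k,d,\kappa)\ge cd$, with $c$ independent of $\kappa$.

## 4. Connections to Existing Work

The following results are the closest to ours.

1. *Connection with BILGO and Laue's algorithm:* The bilateral update appears in [11] with random directions, and in [1, 3] with leading eigenvectors. Conic descent [12] is a related method. The $\mathcal O(1/k)$ term in Theorem 1 is the known rate from this line of work. The term $d/k^2$ and the lower bound are our additions. The authors of [1] present their rule as an extension of Hazan's that needs no trace constraint. Theorem 4 measures the cost of that extension at a rank-one solution.

2. *Connection with classical lower bounds:* Canon and Cullum [4] exploit zigzagging towards a solution inside a proper face of a polytope. Jaggi [5] uses solutions that cannot be approximated by few atoms. Neither obstruction is present when the solution is a single atom.

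3. *Connection with Frank–Wolfe methods at rank-one solutions:* Garber [6] proves linear convergence under strict complementarity, and [13] observes sublinear convergence numerically without it. An example in [9, Section 2.2] has a rank-one solution and a point of error $\varepsilon$ at which the Frank–Wolfe step gains only $\Theta(\varepsilon^2)$. So a bound on the gain of a single step in terms of the error cannot beat $1/k$. Lemma 2 instead limits the number of poor steps. To our knowledge, Theorem 2 is the first $\mathcal O(1/k^2)$ bound for the unmodified method in this setting in general dimension.

4. *Connection with modified methods:* Garber [7] obtains a dimension-free $\mathcal O(1/k^2)$ bound in expectation for a randomized method with a regularized eigenvalue problem. Linear rates are known for block updates [8], and for a method with away and pairwise steps [9]. Theorem 3 is thus a statement about BILGO, not about all methods that compute leading eigenvectors.

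5. *Connection with strongly convex sets:* Garber and Hazan [14] prove the rate $\mathcal O(1/k^2)$ when both the objective and the feasible set are strongly convex. The trace-one positive semidefinite matrices form such a set for $d=2$, namely a disk, but not for $d\ge3$. Halbey et al. [15] prove a matching lower bound for the squared distance to a boundary point of a ball, from a suitably chosen start. So the exponent in Theorem 2 is optimal. Pokutta [16] shows that such slow trajectories can be infinite, and that they roughly double small errors at each step. These planar trajectories are the closest precedent for Step 3 of Lemma 4. The map in Eq (18) is the classical Newton map for $x^2+1$, and the nested-interval argument is standard in one-dimensional dynamics. The bound in [15] does not grow with the dimension. Ours does because each excursion returns exactly to a diagonal matrix and can be restarted in a new coordinate.

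## 5. Conclusions and Future Work

For smooth, strongly convex semidefinite programs with a rank-one solution and a fixed condition number $\kappa>1$, exact BILGO without local search has worst-case error $\Theta(\min\{1/k,d/k^2\})$ when $d\ge2$. Hazan's rule with the correct trace and exact line search has error $\mathcal O(1/k^2)$ in every dimension. The difference comes from Eq (6): without a trace constraint, an iterate close to the solution can carry about $\sqrt d$ times more trace in the wrong directions.

Three questions remain. Firstly, our bounds match in $k$ and $d$ but not in $\kappa$. Secondly, the hard objectives are not quadratic, they depend on the excursion length $T$, and their trajectories are finely tuned. We do not know whether the factor $d$ is needed for quadratic objectives, and we make no claim about typical instances. Finally, the lower bound does not cover the low-rank local search of [1, 3]. It would be useful to know how little local search suffices to remove the dependence on $d$.
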